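# A short proof of a-priori error bounds for a mixed finite element approximation of gradient constrained elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear elliptic optimal control problem in two or three dimensions with a pointwise bound on the gradient of the state, an $L^r$ control cost with $r>d$, and no control constraints. Deckelnick and Hinze proved error bounds for its lowest order Raviart–Thomas approximation on quasi-uniform meshes. We give a short proof of these bounds from the same error estimates for the state equation. It needs no adjoint states, measure-valued multipliers or fractional Sobolev spaces.

**Mathematics Subject Classification (2010).** Primary 49J20; Secondary 65N30.

**Keywords.** Elliptic optimal control, gradient constraints, mixed finite elements, error estimates.

## 1. Introduction

This note concerns the discretization error in elliptic control problems in which the gradient of the state must stay below a given threshold. We treat a linear state equation on a $C^{1,1}$ domain in $\mathbb R^d$, $d=2,3$, with an unconstrained control whose cost is measured in $L^r$, $r>d$. The state is approximated by the lowest order Raviart–Thomas method on quasi-uniform meshes, and the control by variational discretization [10]. For this scheme Deckelnick and Hinze [6, Theorem 3.9] showed that, for every $\rho>0$,

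$$\|u-u_h\|_{L^r}\le C_\rho h^{\frac{r-d}{r(r-1)}-\rho},\qquad \|y-y_h\|_{L^2}\le C_\rho h^{\frac{r-d}{2(r-1)}-\rho}.$$

Their proof uses the optimality system of Casas and Fernández [2], whose multiplier is a vector measure, together with its discrete analogue and a uniform bound on the discrete multipliers. It also relies on the fractional Sobolev regularity of the optimal control from [12, Corollary 5].

Our aim is to prove the same theorem without these tools. The admissible controls form a ball for a seminorm $N$. By scaling, optimality therefore yields the inequality $|J'(u)w|\le\lambda N(w)$, where $\lambda$ is a number bounded explicitly by the data. The same holds for the discrete problem. We use this inequality twice. With arbitrary $w$ it gives higher integrability of both $u$ and $u_h$. With $w=u_h$, and $w=u$ in the discrete version, it gives the error bound. Beyond textbook analysis we quote only $W^{2,s}$ regularity and two error estimates for the state equation, all of which are also used in [6].

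We end the introduction with the related literature and the ideas taken from it. The mixed scheme was introduced by Deckelnick, Günther and Hinze [4] for box constrained controls, a case not considered here. For piecewise linear states, Günther and Hinze [9] obtained the lower orders $\frac1r(1-\frac dr)$ for the control and $\frac12(1-\frac dr)$ for the state. Closest in spirit to our argument is the work of Ortner and Wollner [12], who reached those lower orders without adjoint information; see [13] for nonsmooth domains. Moving towards a strictly feasible control, here the zero control, is a standard way to restore feasibility, see for instance Meyer [11]. For bounds on the state itself, uniform estimates of the discrete controls in a stronger norm are used to improve convergence rates in [3, 5]. The monotonicity inequality and the rearrangement of the tracking terms in our last step are as in [6].

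## 2. Mathematical setting

Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain of class $C^{1,1}$. The matrix $A(x)$ is symmetric and uniformly positive definite, $a_0\ge0$, and both are smooth on $\bar\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Constants $C$ may depend on the data and on the exponents involved, but not on the mesh size.

Given $w$, let $z=Sw$ solve

$$-\operatorname{div}(A\nabla z)+a_0z=w\ \text{ in }\Omega,\qquad z=0\ \text{ on }\partial\Omega. \tag{2.1}$$

For $1<s<\infty$ the operator $S:L^s(\Omega)\to W^{2,s}(\Omega)\cap W^{1,s}_0(\Omega)$ is well defined and bounded [8, Theorem 9.15, Lemma 9.17]. Morrey's embedding then gives

$$\|\nabla Sw\|_{C^{0,1-d/s}(\bar\Omega)}\le C\|w\|_{L^s},\qquad d<s<\infty. \tag{2.2}$$

In particular, $N(w):=\max_{\bar\Omega}|\nabla Sw|$ is a continuous seminorm on $L^s(\Omega)$ for these $s$.

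Fix $d<r<\infty$, $\alpha>0$, $\delta>0$ and $y_0\in L^2(\Omega)$. The control problem, which is case (II) of [6], reads

$$\min_{w\in L^r(\Omega)}J(w):=\frac12\|Sw-y_0\|^2+\frac\alpha r\|w\|_{L^r}^r\qquad\text{subject to }N(w)\le\delta. \tag{2.3}$$

The derivative of $J$ is

$$J'(u)w=(Su-y_0,Sw)+\alpha\int_\Omega|u|^{r-2}u\,w. \tag{2.4}$$

We state the optimality condition so that it also covers the discrete problem.

**Lemma 2.1.** *In (2.3), let $S:L^r(\Omega)\to L^2(\Omega)$ be any bounded linear operator and $N$ any continuous seminorm on $L^r(\Omega)$. Then there is a unique solution $u$. Put $y:=Su$ and $\lambda:=-J'(u)u/\delta$. Then $\lambda\ge0$ and*

$$|J'(u)w|\le\lambda N(w)\qquad\forall w\in L^r(\Omega), \tag{2.5}$$

$$\lambda\delta+\alpha\|u\|_{L^r}^r+\tfrac12\|y\|^2\le\tfrac12\|y_0\|^2. \tag{2.6}$$

*Proof.* The functional $J$ is continuous, strictly convex and coercive on the reflexive space $L^r(\Omega)$. The admissible set is closed, convex and contains $0$. Hence there is a unique minimizer $u$, and $J'(u)(\tilde u-u)\ge0$ for all admissible $\tilde u$.

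For $w\in L^r(\Omega)$ and $t>N(w)$, both controls $\tilde u=\pm\delta w/t$ are admissible, so

$$\pm\frac\delta t\,J'(u)w\ge J'(u)u=-\lambda\delta.$$

Thus $|J'(u)w|\le\lambda t$. This shows $\lambda\ge0$, and $t\downarrow N(w)$ gives (2.5). Finally, by (2.4),

$$\lambda\delta+\alpha\|u\|_{L^r}^r=(y_0-y,y)\le\tfrac12\|y_0\|^2-\tfrac12\|y\|^2.\qquad\square$$

## 3. Finite element discretization

We use the meshes of [6]. The triangulation $\mathcal T_h$ has maximal diameter $h$ and covers $\bar\Omega$ exactly, with one curved face permitted for elements at the boundary. It is quasi-uniform, so that $|T|\ge ch^d$ for all $T\in\mathcal T_h$. The mean value of $f$ over $T$ is denoted by $m_T(f)$.

### 3.1. Mixed approximation of the state

Let $Y_h$ be the space of piecewise constant functions. Let $\mathbf V_h$ consist of the fields in $H(\operatorname{div},\Omega)$ that have the form $a+\beta x$, $a\in\mathbb R^d$, $\beta\in\mathbb R$, on each element. For $w\in L^2(\Omega)$ we denote by $(S_hw,G_hw)$ the unique pair $(z_h,\mathbf v_h)\in Y_h\times\mathbf V_h$ with

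$$\begin{aligned}
(A^{-1}\mathbf v_h,\boldsymbol\varphi_h)+(z_h,\operatorname{div}\boldsymbol\varphi_h)&=0&&\forall\boldsymbol\varphi_h\in\mathbf V_h,\\
(\operatorname{div}\mathbf v_h,\psi_h)-(a_0z_h,\psi_h)+(w,\psi_h)&=0&&\forall\psi_h\in Y_h.
\end{aligned}$$

The exact flux is $Gw:=A\nabla Sw$. We quote two error estimates for this scheme, in the form in which they enter [6]. The first is the classical bound [1]

$$\|(S-S_h)w\|+\|(G-G_h)w\|\le Ch\|w\|\qquad\forall w\in L^2(\Omega). \tag{3.1}$$

The second is due to Gastaldi and Nochetto [7, Corollary 3]: there is $h_0>0$ such that, for $0<h\le h_0$,

$$\|(G-G_h)w\|_{L^\infty}\le Ch|\log h|\,\|w\|_{L^\infty}\qquad\forall w\in L^\infty(\Omega). \tag{3.2}$$

We may take $h_0\le e^{-1}$. The discrete counterpart of $N$ is the continuous seminorm

$$N_h(w):=\max_{T\in\mathcal T_h}|m_T(A^{-1}G_hw)|.$$

The next lemma takes the place of [6, Lemma 3.4]. Its proof uses the truncation familiar from the Marcinkiewicz interpolation theorem.

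**Lemma 3.1.** *For $d<s<\infty$, $0<h\le h_0$ and $w\in L^s(\Omega)$,*

$$|N(w)-N_h(w)|\le Ch^{1-\frac ds}|\log h|\,\|w\|_{L^s}.$$

*Proof.* Assume $\|w\|_{L^s}=1$ and introduce the seminorm $E(f):=\max_T|m_T(A^{-1}(G-G_h)f)|$ on $L^2(\Omega)$. For $x\in T$, (2.2) yields

$$|\nabla Sw(x)-m_T(A^{-1}G_hw)|\le|\nabla Sw(x)-m_T(\nabla Sw)|+E(w)\le Ch^{1-\frac ds}+E(w).$$

Hence $|N(w)-N_h(w)|\le Ch^{1-d/s}+E(w)$.

Split $w=w_1+w_2$, where $w_1=w$ on $\{|w|\le h^{-d/s}\}$ and $w_1=0$ elsewhere. Since $s>2$,

$$\|w_2\|^2\le h^{\frac ds(s-2)}\|w\|_{L^s}^s=h^{d-\frac{2d}s}.$$

Apply (3.2) to $w_1$. To $w_2$ apply (3.1) and the bound $|m_T(f)|\le Ch^{-d/2}\|f\|$, which is the Cauchy–Schwarz inequality. We obtain

$$E(w)\le Ch|\log h|\,\|w_1\|_{L^\infty}+Ch^{1-\frac d2}\|w_2\|\le Ch^{1-\frac ds}|\log h|.\qquad\square$$

### 3.2. Error bounds for the control problem

The discrete problem [6, (3.10)] is

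$$\min_{w\in L^r(\Omega)}J_h(w):=\frac12\|S_hw-y_0\|^2+\frac\alpha r\|w\|_{L^r}^r\qquad\text{subject to }N_h(w)\le\delta. \tag{3.3}$$

Lemma 2.1 applies to both (2.3) and (3.3). We denote the resulting quantities by $(u,y,\lambda)$ and $(u_h,y_h,\lambda_h)$. By (2.6),

$$\lambda+\lambda_h+\|u\|_{L^r}+\|u_h\|_{L^r}+\|y\|+\|y_h\|\le C. \tag{3.4}$$

The first use of (2.5) improves the exponent $r$ in this bound. Set

$$q^*:=\frac{(r-1)d}{d-1},$$

and note that $q^*>r$ because $r>d$.

**Lemma 3.2.** *If $r\le q<q^*$, then $\|u\|_{L^q}+\|u_h\|_{L^q}\le C$ for $0<h\le h_0$.*

*Proof.* Let $s$ be the exponent conjugate to $s':=q/(r-1)$. The assumption on $q$ means that $d<s\le r$. By (2.2), Lemma 3.1 and (3.1),

$$N(w)+N_h(w)+\|Sw\|+\|S_hw\|\le C\|w\|_{L^s}.$$

Therefore (2.4) and (2.5) for the discrete problem, together with (3.4), give

$$\alpha\Big|\int_\Omega|u_h|^{r-2}u_h\,w\Big|\le\lambda_hN_h(w)+\|y_h-y_0\|\,\|S_hw\|\le C\|w\|_{L^s}\qquad\forall w\in L^r(\Omega).$$

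Since $L^r(\Omega)$ is dense in $L^s(\Omega)$, duality shows that $\|u_h\|_{L^q}^{r-1}=\big\||u_h|^{r-1}\big\|_{L^{s'}}\le C$. The same lines without the index $h$ apply to $u$. $\square$

The second use of (2.5) proves the theorem of Deckelnick and Hinze.

**Theorem 3.3** ([6, Theorem 3.9]). *In the setting above, let $u$ and $u_h$ solve (2.3) and (3.3), with states $y=Su$ and $y_h=S_hu_h$. For each $\rho>0$ there is a constant $C_\rho$, independent of $h$, such that*

$$\|u-u_h\|_{L^r}\le C_\rho h^{\alpha_1-\rho},\qquad\|y-y_h\|\le C_\rho h^{\alpha_2-\rho},$$

*where $\alpha_1=\dfrac{1-d/r}{r-1}$ and $\alpha_2=\Big(1-\dfrac dr\Big)\dfrac r{2(r-1)}$.*

*Proof.* For $h>h_0$ the claim follows from (3.4). Let $h\le h_0$ and $r\le q<q^*$. We estimate

$$D:=J'(u)(u-u_h)+J_h'(u_h)(u_h-u)$$

from both sides.

By definition, $J'(u)u=-\lambda\delta$ and $J_h'(u_h)u_h=-\lambda_h\delta$. Using (2.5), and then $N_h(u_h)\le\delta$ and $N(u)\le\delta$, we find

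$$\begin{aligned}
D&\le\lambda\big(N(u_h)-\delta\big)+\lambda_h\big(N_h(u)-\delta\big)\\
&\le\lambda\big(N(u_h)-N_h(u_h)\big)+\lambda_h\big(N_h(u)-N(u)\big)\le Ch^{1-\frac dq}|\log h|.
\end{aligned} \tag{3.5}$$

The last step combines (3.4), Lemma 3.1 with $s=q$, and Lemma 3.2.

For the lower bound, insert

$$S(u-u_h)=(y-y_h)-(S-S_h)u_h,\qquad S_h(u_h-u)=(y_h-y)+(S-S_h)u$$

into (2.4) and its discrete analogue. This gives

$$\begin{aligned}
D={}&\alpha\int_\Omega\big(|u|^{r-2}u-|u_h|^{r-2}u_h\big)(u-u_h)+\|y-y_h\|^2\\
&-\big(y-y_0,(S-S_h)u_h\big)+\big(y_h-y_0,(S-S_h)u\big).
\end{aligned}$$

By (3.1) and (3.4), the terms in the second line are bounded in modulus by $Ch$. For the integral we use the elementary inequality $(|a|^{r-2}a-|b|^{r-2}b)(a-b)\ge2^{2-r}|a-b|^r$, valid for $a,b\in\mathbb R$ and $r\ge2$. Together with (3.5) we arrive at

$$\alpha2^{2-r}\|u-u_h\|_{L^r}^r+\|y-y_h\|^2\le Ch^{1-\frac dq}|\log h|. \tag{3.6}$$

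Finally,

$$1-\frac d{q^*}=\frac{r-d}{r-1}=r\alpha_1=2\alpha_2.$$

Choose $q$ so close to $q^*$ that $1-\frac dq>\frac{r-d}{r-1}-\rho$. The right hand side of (3.6) is then at most $C_\rho h^{\frac{r-d}{r-1}-\rho}$, and both bounds follow by taking roots. $\square$

**Remark 3.4.** Section 3.2 uses the discretization only through the estimate $\|(S-S_h)w\|\le Ch\|w\|$ and Lemma 3.1. The rates of Theorem 3.3 therefore hold for any linear operators $S_h$ and continuous seminorms $N_h$ with these two properties. The absence of control constraints is needed in Lemma 2.1, where the admissible set has to be a ball of a seminorm.

## References

[1] Brezzi, F., Fortin, M., *Mixed and hybrid finite element methods*. Springer, New York, 1991.

[2] Casas, E., Fernández, L., *Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state*. Appl. Math. Optim. **27** (1993), 35–56.

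[3] Casas, E., Mateos, M., Vexler, B., *New regularity results and improved error estimates for optimal control problems with state constraints*. ESAIM Control Optim. Calc. Var. **20** (2014), 803–822.

[4] Deckelnick, K., Günther, A., Hinze, M., *Finite element approximation of elliptic control problems with constraints on the gradient*. Numer. Math. **111** (2009), 335–350.

[5] Deckelnick, K., Hinze, M., *Convergence of a finite element approximation to a state constrained elliptic control problem*. SIAM J. Numer. Anal. **45** (2007), 1937–1953.

[6] Deckelnick, K., Hinze, M., *A-priori error bounds for finite element approximation of elliptic optimal control problems with gradient constraints*. Hamburger Beiträge zur Angewandten Mathematik 2013-10, revised version, January 2014.

[7] Gastaldi, L., Nochetto, R.H., *On $L^\infty$-accuracy of mixed finite element methods for second order elliptic problems*. Mat. Apl. Comput. **7** (1988), 13–39.

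[8] Gilbarg, D., Trudinger, N.S., *Elliptic partial differential equations of second order*. 2nd edition, Springer, Berlin, 1983.

[9] Günther, A., Hinze, M., *Elliptic control problems with gradient constraints – variational discrete versus piecewise constant controls*. Comput. Optim. Appl. **49** (2011), 549–566.

[10] Hinze, M., *A variational discretization concept in control constrained optimization: the linear-quadratic case*. Comput. Optim. Appl. **30** (2005), 45–63.

[11] Meyer, C., *Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints*. Control Cybernet. **37** (2008), 51–83.

[12] Ortner, C., Wollner, W., *A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state*. Numer. Math. **118** (2011), 587–600.

[13] Wollner, W., *A priori error estimates for optimal control problems with constraints on the gradient of the state on nonsmooth polygonal domains*. In: Control and Optimization with PDE Constraints, ISNM **164**, Springer, Basel, 2013, 193–215.
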